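# Forward-Time Updates Match Gradients of Backprop Through Time with a Vanishing Fraction of Feedback Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) trains a convergent recurrent neural network (RNN) using only the network's forward-time dynamics. Ernoult et al. (2019) proved that its updates match the gradients of Backpropagation Through Time (BPTT) step by step when the dynamics derives from a primitive function, a condition that ties half of the weights. For a network of $n$ neurons with arbitrary weights, known exact methods need either order $n^2$ feedback weights or order $n$ perturbations.

We prove that both costs can be avoided at once. Given a helper population of $o(n)$ neurons and a fixed wiring, any such network computes each step of BPTT exactly with $n^{o(1)}$ forward steps. Forward passes and Hebbian updates suffice to set up the helper and keep it correct, so exact online gradient descent runs on $(1+o(1))n^2$ one-way synapses in total.

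We also prove lower bounds for arbitrary adaptive schemes. With $k$ forward steps, at least $n^2/(2k)-n/2$ numbers must be tied or stored. With $o(n)$ steps and noise amplification $o(\log n)$, symmetric weights are asymptotically optimal.

## 1 Introduction

Backpropagation (Rumelhart et al., 1986) uses every weight matrix twice: activities are multiplied by $W$ and errors by $W^\top$. A chemical synapse, like many analog devices, transmits in one direction only. A system built from such elements therefore seems to need a second set of synapses that mirrors the first. This is the weight transport problem (Grossberg, 1987; Crick, 1989).

Equilibrium Propagation (Scellier and Bengio, 2017) sends errors through the same dynamics as activities. Ernoult et al. (2019) showed that this reproduces BPTT one time step after another, and called this the property of *gradient-descending updates* (GDU). Their proof isolates the role of symmetry. In any convergent RNN the updates of EP are propagated by the Jacobian, and the gradients of BPTT by its transpose. A primitive function makes the two matrices equal.

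Later work has tried to relax this hypothesis. Running EP on a non-symmetric network gives biased updates (Scellier et al., 2018), and the bias can be reduced by driving the Jacobian towards symmetry (Laborieux and Zenke, 2024). Scurria et al. (2026) restore exactness with a force that implements the antisymmetric part of the Jacobian. Symmetry can also be replaced by symmetry up to a fixed linear map (Bösch et al., 2026), and Dauphin and Pourcel (2026) prove that such a condition is necessary for their echo estimator to be exact. Outside EP, one can learn a full feedback copy (Kolen and Pollack, 1994; Akrout et al., 2019), accept inexact random feedback (Lillicrap et al., 2016), or perturb the neurons (Fiete and Seung, 2006). To our knowledge, every exact method for dense networks pays either order $n^2$ tied or duplicated weights, or order $n$ perturbations per example.

This paper asks what the step-by-step correspondence costs when the second phase may be designed freely. Our contributions are the following:

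- We introduce *routed EP*, in which one step of BPTT is replaced by several nudged forward steps, combined through a fixed wiring (Section 3.1).
- We prove that routed EP has the GDU property exactly, for **every** weight matrix, with $o(n)$ helper neurons and $n^{o(1)}$ forward steps per step of BPTT (Theorem 1). On a linear space of weights of dimension $(1-o(1))n^2$, no helper is needed (Corollary 2).
- We show that the helper can be built from an unknown $W$ and maintained during learning, with $o(n^2)$ extra synapses and $n^{o(1)}$ amortized operations per update (Theorem 3).
- We prove lower bounds showing that one forward step requires as much redundancy as symmetry, and that a polynomial saving in synapses requires polynomially many steps (Theorem 4).

## 2 Background

We follow the notation of Ernoult et al. (2019). We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\mathbf 1_i$ for the basis vector with index $i$.

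### 2.1 Convergent RNNs With One-Way Synapses

The network has a state $s_t\in\mathbb R^n$, a static input $x$, parameters $\theta=(W,W_x)$ and a differentiable activation function $\sigma$:
$$s_{t+1}=\sigma(u_t),\qquad u_t=Ws_t+W_x\,x. \tag{1}$$
This is the prototypical setting of Ernoult et al., except that $W\in\mathbb R^{n\times n}$ is arbitrary. The first phase lasts $T$ steps. As in their theorem, we assume that the last $K\ge1$ steps are spent at a steady state:
$$s_{T-K}=\dots=s_T=s_*,\qquad u_*=Ws_*+W_x\,x. \tag{2}$$

Nudging gives access to the weights in the forward direction. If an external force places the state at $s_*+\beta v$ with $\beta\neq0$, the resulting synaptic input $u^\beta$ satisfies
$$\frac1\beta\left(u^\beta-u_*\right)=Wv. \tag{3}$$
We call this a *pass* through $W$ in the direction $v$.

If only the states can be read and $\sigma'(u_*)$ has no zero entry, we can instead divide the displacement of the next state entrywise by $\beta\sigma'(u_*)$. This gives $Wv$ in the limit $\beta\to0$.

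### 2.2 Backpropagation Through Time (BPTT)

Let $\mathcal L=\ell(s_T,y)$ be the loss for the target $y$, and let $\theta_t$ be the copy of $\theta$ that produces $s_t$. BPTT computes
$$\nabla^{\rm BPTT}_s(t)=\frac{\partial\mathcal L}{\partial s_{T-t}},\qquad \nabla^{\rm BPTT}_\theta(t)=\frac{\partial\mathcal L}{\partial \theta_{T-t}}.$$
Under (2), the chain rule gives $\nabla^{\rm BPTT}_s(0)=\frac{\partial\ell}{\partial s}(s_*,y)$. For $0\le t<K$, with $\gamma_t=\sigma'(u_*)\odot\nabla^{\rm BPTT}_s(t)$, it gives
$$\nabla^{\rm BPTT}_s(t+1)=W^\top \gamma_t,\qquad \nabla^{\rm BPTT}_W(t)=\gamma_t\,s_*^\top,\qquad \nabla^{\rm BPTT}_{W_x}(t)=\gamma_t\,x^\top. \tag{4}$$
Every operation in (4) is local except the product with $W^\top$.

## 3 Routed Equilibrium Propagation - A Formulation With Arbitrary Weights

### 3.1 Algorithm

A *routing* is a matrix with entries in $\{0,1,-1\}$ that has at most one nonzero entry in each row and each column. It represents fixed one-to-one wires, some of which invert the sign. Products, transposes and negatives of routings are routings, and a routing has norm at most $1$.

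We add to the network a *helper*: a population of $h$ linear neurons with weights $C\in\mathbb R^{h\times h}$. It takes no part in inference, and its synapses are also one-way. We fix integers $k_0<k$ and routings $A_1,B_1,\dots,A_k,B_k$.

The second phase starts from $\Delta_s(0)=-\frac{\partial \ell}{\partial s}(s_*,y)$. For $t=0,\dots,K-1$:

1. Set $g_t=\sigma'(u_*)\odot\Delta_s(t)$.
2. Form the weight updates $\Delta_W(t)=g_t\,s_*^\top$ and $\Delta_{W_x}(t)=g_t\,x^\top$. They are applied at the end of the phase.
3. For $a=1,\dots,k$, make one pass in the direction $A_ag_t$, through $W$ if $a\le k_0$ and through $C$ otherwise. Accumulate the responses $r_a$ into $\Delta_s(t+1)=\sum_a B_ar_a$.

The passes reuse the same synapses one after another, and each neuron holds a bounded number of values.

### 3.2 Forward-Time Dynamics Compute Backward-Time Gradients Without Symmetry

Our main result is proved in Appendix A.

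**Theorem 1 (GDU for arbitrary weights).** *There is an absolute constant $c$ such that the following holds. Let $n\ge2$ and $\epsilon=n^{-\delta}\in[1/n,1/2]$. There exist integers*
$$h\le\epsilon n,\qquad k_0<k\le n^{c\sqrt\delta\,\ln(2/\delta)},$$
*routings $A_a,B_a$, and a linear map $W\mapsto C(W)\in\mathbb R^{h\times h}$, all depending only on $n$ and $\epsilon$, such that every $W\in\mathbb R^{n\times n}$ satisfies*
$$W^\top=\sum_{a\le k_0}B_a\,W A_a+\sum_{k_0<a\le k}B_a\,C(W)\,A_a,\qquad \|C(W)\|_F\le k\|W\|_F. \tag{5}$$
*If the helper has weights $C(W)$ and (2) holds, then for every $\beta\ne0$,*
$$\forall t=0,\dots,K-1,\qquad \Delta_s(t)=-\nabla^{\rm BPTT}_s(t)\quad\text{and}\quad\Delta_\theta(t)=-\nabla^{\rm BPTT}_\theta(t). \tag{6}$$

For fixed $\epsilon$ the bound is $k\le\exp\big(O(\sqrt{\ln n}\,\ln\ln n)\big)$. More generally, $k=n^{o(1)}$ whenever $\epsilon=n^{-o(1)}$. Taking $\epsilon=1/\ln n$ gives $o(n)$ helper neurons, $o(n^2)$ helper synapses and at most $2kn=n^{1+o(1)}$ fixed wires.

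The saving does not come from packing many weights into the digits of one. The map $C$ is linear with norm at most $k$, and an error of norm $\eta$ in each pass changes the result of step 3 by at most $k\eta$.

**Corollary 2 (GDU without a helper).** *On a linear space of weight matrices of dimension at least $(1-\epsilon^2)n^2$, routed EP satisfies (6) with no helper.*

Indeed, the kernel of $W\mapsto C(W)$ has codimension at most $h^2$. By comparison, symmetric matrices have dimension $n(n+1)/2$.

The construction labels the neurons by the $p$-element subsets of a set of size $2p$, where $p$ is of order $\log n$. A synapse is then a pair of subsets, and transposition exchanges the two. By inclusion–exclusion, this exchange is an alternating sum over $j$ of operations that move $j$ elements from one label to the other and then move $j$ elements back. The terms with $j<d$ cost $p^{O(d)}$ passes. All other terms factor through pairs of labels of sizes $p+d$ and $p-d$. Such labels are rare once $d$ is large compared with $\sqrt p$, and they index the helper.

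### 3.3 Hebbian Updates Maintain the Helper During Training

The helper weights depend on $W$, which is unknown at first and changes with every example. We now show that maintaining them needs no other kind of access to the synapses.

A *one-way circuit* has synaptic arrays, a bounded number of vector registers of length at most $n$, and a clocked controller. One *operation* is any of the following:

- a pass $v\leftarrow Mw$ through an array $M$;
- a Hebbian write $M\leftarrow M+vw^\top$, where $v$ and $w$ are registers;
- loading a basis vector into a register;
- a move $v\leftarrow\alpha v+\alpha' Rw$, where $R$ is a routing and $\alpha,\alpha'$ are scalars.

The controller's choices do not depend on the contents of the arrays or registers. Arithmetic is exact.

**Theorem 3 (Exact online learning).** *Let $n,\epsilon,k$ be as in Theorem 1. There is a one-way circuit with one $n\times n$ main array, at most $6\epsilon n^2$ other synapses and $O(k)$ distinct routings that has the following property. Suppose the main array initially holds an arbitrary matrix $W$ and the other arrays hold zero. After $O(\epsilon nk\log n)$ start-up operations, the circuit serves exactly any online sequence of the requests below:*

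| Request | Operations |
|---|---|
| return $Wv$ | $1$ |
| return $W^\top v$ | $O(k)$ |
| set $W\leftarrow W+vw^\top$ | $O(k\log n)$, amortized |

The proof is in Appendix B.

The total update for one example is $\big(\sum_t g_t\big)s_*^\top$, which has rank one. Together with the neurons' own nonlinearities, the circuit therefore reproduces stochastic gradient descent with $K$-step truncated BPTT exactly, at an amortized cost of $O(T+(K+\log n)k)$ operations per example.

Theorem 3 does not use the steady state. Backpropagation touches a weight matrix only through these three requests. The theorem thus also applies to square layers of feedforward networks and to RNNs with time-varying input, provided activations are stored as backpropagation requires.

## 4 Lower Bounds

### 4.1 Redundancy and Gain

The following model counts tied weights and feedback weights in the same way. Let $\mathcal W\subset\mathbb R^{n\times n}$ be a nonempty compact set of admissible weights, and let $\dim\mathcal W$ be its topological dimension.

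**Schemes.** A *$k$-pass scheme* stores $m$ numbers $\Sigma(W)$, where $\Sigma:\mathcal W\to\mathbb R^m$ is continuous. Given $g\in\mathbb R^n$, it makes the passes
$$v_a=\phi_a(g,r_1,\dots,r_{a-1}),\qquad r_a=Wv_a,\qquad a=1,\dots,k,$$
and returns $\psi(g,r_1,\dots,r_k)$. This must equal $W^\top g$ for all $W\in\mathcal W$ and all $g$. The functions $\phi_a$ and $\psi$ are arbitrary and may depend on $\Sigma(W)$ in any way.

**Redundancy.** The *redundancy* is the number of stored values plus the number of degrees of freedom given up:
$$\mu=m+\left(n^2-\dim\mathcal W\right).$$

**Gain.** Suppose that $\phi_a$ and $\psi$ are differentiable for each value of $\Sigma$. Let $A_a$ be the total derivative of $v_a$ with respect to $g$. Let $B_a$ be the derivative of the output with respect to a disturbance added to $r_a$. The *gain* is
$$G=\sup_{W,g}\ \sum_{a=1}^k\|A_a\|\,\|B_a\|.$$
It measures the amplification of readout noise, relative to the scale of the nudges.

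Symmetric weights give $k=G=1$ and $\mu=n(n-1)/2$. Routed EP gives $G\le k$ and $\mu\le\epsilon^2n^2$.

### 4.2 When Symmetric Weights Are Optimal

**Theorem 4 (Lower bounds).** *Let $n\ge2$ and $k\geq1$.*

*(a) Every $k$-pass scheme has redundancy $\displaystyle\mu\ge\frac{n^2}{2k}-\frac n2$.*

*(b) Every differentiable $k$-pass scheme with gain $G$ has redundancy $\displaystyle\mu\ge\Big(\frac12-\frac{2G}{\ln n}\Big)n^2-kn$.*

The proof is in Appendix C.

For $k=1$, part (a) gives $\mu\ge n(n-1)/2$. No architecture in which one forward step yields one step of BPTT can be less redundant than a symmetric one. By part (b), this remains true asymptotically whenever $k=o(n)$ and $G=o(\log n)$.

Theorems 1 and 4(a) together determine what a subpolynomial slowdown can buy: a redundancy budget $\mu(n)$ can be met with $n^{o(1)}$ passes if and only if $\mu(n)\ge n^{2-o(1)}$.

## 5 Discussion

Table 1 compares exact ways of computing one step of BPTT.

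*Table 1: Cost of one exact product with $W^\top$ using one-way synapses.*

| Method | Weights | Redundancy | Passes |
|---|---|---|---|
| EP (Ernoult et al., 2019) | symmetric | $n(n-1)/2$ | $1$ |
| Aligned feedback copy (Kolen and Pollack, 1994) | arbitrary | $n^2$ | $1$ |
| Antisymmetric correction (Scurria et al., 2026) | arbitrary | $n(n-1)/2$ | $O(1)$ |
| Perturbing each neuron in turn | arbitrary | $0$ | $n$ |
| **Routed EP (Theorem 1)** | arbitrary | $o(n^2)$ | $n^{o(1)}$ |

The result also bears on transpose-free linear algebra. Halikias et al. (2026) show that several basic problems require $n$ forward products when no side information is stored. Theorem 1 shows that a linear sketch of size $o(n^2)$ lets every transposed product be simulated by $n^{o(1)}$ forward ones.

Several ingredients come from earlier work. The alternating sum in Proposition 6 is a classical consequence of skew Howe duality: the flip of two exterior powers is the action of a Weyl group element (Howe, 1989; Cautis et al., 2014). We include an elementary proof. Truncating such an expansion at a binomial tail is the idea behind the non-rigidity theorems of Alman and Williams (2017), extended by Alman (2021) and Kivva (2021). These are the closest mathematical results we know of, and Appendix D makes the connection precise.

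Our model is a linear analogue of function inversion with advice (Hellman, 1980), and Theorem 4(a) adapts the encoding argument of Yao (1990). Buffering low-rank updates is standard in dynamic algorithms (Sankowski, 2004). What is new here is that transposition reduces to few passes through $W$ and through a much smaller array, and that this array can itself be written by passes and Hebbian updates.

The result is asymptotic, and we report no experiments. The constants are poor. With $p=7$ and $d=2$ in Appendix A, a network of $3432$ neurons needs $288$ passes and a helper with $0.34\,n^2$ synapses. Unlike EP, routed EP nudges hidden neurons and needs a clock and precise wiring, so we do not propose it as a model of cortex. Its role is to show that exact, online, one-way credit assignment with subpolynomial slowdown does not require a mirror of any fixed fraction of the weights.

One quantitative question remains open. Among schemes with $o(n)$ passes, the least gain at which the redundancy can fall to $n^2/4$ lies between $\Omega(\log n)$ and $\exp\big(O(\sqrt{\log n}\,\log\log n)\big)$. We do not know whether a polylogarithmic number of passes is enough.

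# Appendix

## A Proof of Theorem 1 - Step-by-Step Equivalence of Routed EP and BPTT

### A.1 Definition of the Routings

Fix $p\ge1$. Let $\Lambda_q$ be the Euclidean space with orthonormal basis $\mathbf 1_I$, indexed by the $q$-element subsets $I$ of $\{1,\dots,2p\}$. For disjoint sets $S$ and $I$, put
$$\operatorname{sgn}(S,I)=(-1)^{\#\{(a,b)\in S\times I\,:\,b<a\}}.$$
Define $L_S:\Lambda_q\to\Lambda_{q+|S|}$ by
$$L_S\mathbf 1_I=\begin{cases}\operatorname{sgn}(S,I)\,\mathbf 1_{S\cup I}&\text{if }S\cap I=\emptyset,\\ 0&\text{otherwise.}\end{cases}$$
Each $L_S$ is a routing. The value of $q$ will always be determined by the context.

For $0\le j\le p$, let $\mathcal M_j$ be the space of matrices mapping $\Lambda_{p-j}$ to $\Lambda_{p+j}$, with the Frobenius inner product. These matrices are square of size $\binom{2p}{p+j}$, which decreases with $j$. Put $\mathcal M_j=\{0\}$ for $j>p$.

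For $i,j\ge0$, define $E_j:\mathcal M_i\to\mathcal M_{i+j}$ and its adjoint by
$$E_jX=(-1)^{\binom j2}\sum_{|S|=j}L_S\,X\,L_S,\qquad E_j^*Y=(-1)^{\binom j2}\sum_{|S|=j}L_S^\top\, Y\,L_S^\top. \tag{7}$$

A change of coordinates removes the signs. Group the index pairs $(I,J)$ into *blocks* according to their intersection $N=I\cap J$ and their symmetric difference $Z=I\triangle J$. Since $|I|+|J|=2p$, the size $|Z|=2r$ is even. Within a block, a pair is determined by $P=I\setminus J\subseteq Z$, and it indexes an entry of $\mathcal M_j$ exactly when $|P|=r+j$.

For a matrix $X$, define its coordinates in the block by
$$f(P)=(-1)^{\rho(P)}X\big(N\cup P,\ N\cup(Z\setminus P)\big),\qquad \rho(P)=\sum_{a\in P}\#\{b\in Z:b<a\}.$$
Taken over all blocks, these are orthonormal coordinates.

**Lemma 5.** *The maps $E_j$ and $E_j^*$, and transposition on $\mathcal M_0$, act block by block, as follows:*
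$$(E_jf)(P)=\sum_{\substack{S\subseteq P\\|S|=j}}f(P\setminus S),\qquad (E_j^*f)(P)=\sum_{\substack{S\subseteq Z\setminus P\\|S|=j}}f(P\cup S),\qquad f^\top(P)=(-1)^rf(Z\setminus P).$$
*In particular,*
$$E_iE_j=\binom{i+j}{j}E_{i+j}. \tag{8}$$

*Proof.* The $(I,J)$ entry of $L_SXL_S$ vanishes unless $S\subseteq I\setminus J=P$. In that case it equals
$$\operatorname{sgn}(S,I\setminus S)\,\operatorname{sgn}(S,J)\,X(I\setminus S,\ J\cup S).$$
The pair $(I\setminus S,J\cup S)$ lies in the same block and corresponds to $P\setminus S$.

The set $N$ contributes equally to the two signs, so their product is $\operatorname{sgn}(S,Z\setminus S)$. Among the pairs counted by $\rho(S)$, exactly $\binom j2$ have both elements in $S$. Hence
$$\operatorname{sgn}(S,Z\setminus S)=(-1)^{\rho(S)-\binom j2}.$$
Since $\rho(P)=\rho(S)+\rho(P\setminus S)$, the formula for $E_j$ follows. The formula for $E_j^*$ is its adjoint.

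Transposition replaces $P$ by $Z\setminus P$. The resulting sign has exponent $\rho(P)+\rho(Z\setminus P)=\binom{2r}2$, which has the parity of $r$.

Finally, (8) holds because a set of size $i+j$ splits into an ordered pair of parts of sizes $i$ and $j$ in $\binom{i+j}j$ ways. ∎

### A.2 Transposition as an Alternating Sum

**Proposition 6.** *Every $X\in\mathcal M_0$ satisfies $X^\top=\sum_{j=0}^p(-1)^jE_j^*E_jX$.*

*Proof.* Work in one block, and let $P,P'\subseteq Z$ have size $r$. By Lemma 5, the coefficient of $f(P')$ in $(E_j^*E_jf)(P)$ is the number of sets $Q$ of size $r+j$ with $P\cup P'\subseteq Q\subseteq Z$. Its coefficient in the alternating sum is therefore
$$\sum_{P\cup P'\subseteq Q\subseteq Z}(-1)^{|Q|-r}.$$
This vanishes unless $P\cup P'=Z$, that is, unless $P'=Z\setminus P$. In that case it equals $(-1)^r$. By Lemma 5, these are the coefficients of $f^\top(P)$. ∎

### A.3 Storing the Tail of the Sum in the Helper

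Fix $1\le d\le p$. For $X\in\mathcal M_0$, define
$$\Gamma(X)=\sum_{j=d}^p(-1)^j\binom jd^{-1}E_{j-d}^*E_jX\ \in\mathcal M_d, \tag{9}$$
and set
$$h=\binom{2p}{p+d},\qquad k_0=\sum_{j<d}\binom{2p}j^2,\qquad k=k_0+\binom{2p}d. \tag{10}$$

**Proposition 7.** *Every $X\in\mathcal M_0$ satisfies*
$$X^\top=\sum_{j<d}(-1)^j\sum_{|R|=|S|=j}\big(L_R^\top L_S\big)X\big(L_SL_R^\top\big)+(-1)^{\binom d2}\sum_{|R|=d}L_R^\top\,\Gamma(X)\,L_R^\top, \tag{11}$$
*and $\|\Gamma(X)\|_F\le k\|X\|_F$.*

*Proof.* Taking adjoints in (8) gives $E_d^*E_{j-d}^*=\binom jdE_j^*$. Hence
$$E_d^*\,\Gamma(X)=\sum_{j=d}^p(-1)^jE_j^*E_jX.$$
Substituting this into Proposition 6 and expanding with (7) gives (11).

For the norm bound, we claim that on $\mathcal M_d$
$$E_dE_d^*=\sum_{j=0}^d\binom{2d}{d-j}E_j^*E_j. \tag{12}$$
In one block, take $P,P'$ of size $r+d$ with $|P\setminus P'|=i$. Then $r-d-i=|Z\setminus(P\cup P')|\ge0$. We use the convention that a binomial coefficient with negative lower index is zero.

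The $(P,P')$ entry of $E_dE_d^*$ counts the $r$-subsets of $P\cap P'$, so it equals $\binom{r+d-i}{d-i}$. The $(P,P')$ entry of $E_j^*E_j$ counts the $(r+d+j)$-subsets of $Z$ containing $P\cup P'$, so it equals $\binom{r-d-i}{j-i}$. Thus (12) is Vandermonde's identity.

Every term in (12) is positive semidefinite, and the term $j=0$ is $\binom{2d}d$ times the identity. Hence $\|Y\|_F\le\|E_d^*Y\|_F$ for all $Y\in\mathcal M_d$.

By (11), $E_d^*\Gamma(X)$ is $X^\top$ minus $k_0$ matrices, each of Frobenius norm at most $\|X\|_F$. So $\|\Gamma(X)\|_F\le(1+k_0)\|X\|_F\le k\|X\|_F$. ∎

### A.4 Equivalence of Routed EP and BPTT

*Proof of Theorem 1.* Let $p\ge1$ be minimal with $\binom{2p}p\ge n$. Then $2^{p-1}\le\binom{2p-2}{p-1}<n\le4^p$. Using $n\geq 2$, we get
$$\binom{2p}p<4n,\qquad \frac{\ln2}2\,p\le\ln n\le p\ln4. \tag{13}$$
Put $\lambda=\sqrt{2p\ln(4/\epsilon)}$, which exceeds $2$, and $d=\min(p,\lceil\lambda\rceil)$. Define $h,k_0,k$ by (10).

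*Size of the helper.* If $d=p$, then $h=1\le\epsilon n$. Otherwise $d\ge\lambda$, and
$$h=\binom{2p}p\prod_{i=1}^d\Big(1-\frac{2i-1}{p+i}\Big)\le4n\exp\Big(-\frac{d^2}{2p}\Big)\le\epsilon n.$$

*Number of passes.* Since $\epsilon\le1/2$, we have $\delta\ln n\le\ln(4/\epsilon)\le3\delta\ln n$. Together with (13), $\delta\le1$ and $\lceil\lambda\rceil\le\frac32\lambda$, this gives $\frac12\sqrt\delta\,p\le d\le5\sqrt\delta\,p$. Moreover,
$$k\le\Big(\sum_{j\le d}\binom{2p}j\Big)^2\le\Big(\frac{2ep}d\Big)^{2d}.$$
Hence $\ln k\le10\sqrt\delta\,p\,\ln(4e/\sqrt\delta)\le c\sqrt\delta\,\ln(2/\delta)\ln n$ for an absolute constant $c$.

*The identity (5).* Let $\iota:\mathbb R^n\to\Lambda_p$ send the $n$ basis vectors to distinct basis vectors. It is a routing, and $\iota^\top\iota$ is the identity. Set
$$C(W)=\Gamma(\iota W\iota^\top).$$
Apply (11) to $X=\iota W\iota^\top$, and multiply by $\iota^\top$ on the left and by $\iota$ on the right. The left side becomes $W^\top$. The right side consists of $k_0$ terms $B_aWA_a$ and $k-k_0$ terms $B_aC(W)A_a$, in which all $A_a$ and $B_a$ are routings. The norm bound follows from Proposition 7, since $\|X\|_F=\|W\|_F$.

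*The GDU property.* By (3) and (5), step 3 of the algorithm gives $\Delta_s(t+1)=W^\top g_t$. By definition, $\Delta_s(0)=-\nabla^{\rm BPTT}_s(0)$.

Suppose that $\Delta_s(t)=-\nabla^{\rm BPTT}_s(t)$ for some $t<K$. Then $g_t=-\gamma_t$. By (4), $\Delta_\theta(t)=-\nabla^{\rm BPTT}_\theta(t)$ and $\Delta_s(t+1)=-\nabla^{\rm BPTT}_s(t+1)$. Induction on $t$ proves (6). ∎

## B Proof of Theorem 3 - Maintaining the Helper

We keep $p,d,h,k$ from Appendix A.4. Note that $k\ge p^2$. This is clear for $p=1$, and for $p\ge2$ we have $d\ge2$, so that $k_0\geq(2p)^2$. Put $b=\lfloor\epsilon n\rfloor$, so that $b\ge h\ge1$.

Besides the main array, the circuit has:

- the helper $C$ and two scratch arrays, each of size $h\times h$;
- buffers $P,Q$ of size $n\times b$, and buffers $\bar P,\bar Q$ of size $b\times n$.

These contain $3h^2+4bn\le6\epsilon n^2$ synapses. The circuit performs a *rebuild* at start-up and after every $b$ updates. Let $W_0$ be the content of the main array at the last rebuild. We maintain the invariant
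$$C=C(W_0),\qquad \bar P=P^\top,\qquad\bar Q=Q^\top,\qquad W=W_0+P\bar Q. \tag{14}$$

### B.1 Serving the Requests

A request for $Wv$ is one pass.

For the $i$-th update since the last rebuild, write $vw^\top$ into the main array. Then write $v\mathbf 1_i^\top$, $\mathbf 1_iv^\top$, $w\mathbf 1_i^\top$ and $\mathbf 1_iw^\top$ into $P$, $\bar P$, $Q$ and $\bar Q$ respectively. The $i$-th columns of $P$ and $Q$ were zero, so (14) is preserved. This takes $O(1)$ operations.

For a request $W^\top v$, use $W^\top v=W_0^\top v+Q(\bar Pv)$, and compute $W_0^\top v$ by (5). Each product $W_0z=Wz-P(\bar Qz)$ takes three passes, so the total is $O(k)$ operations.

### B.2 Rebuilding

A rebuild uses two procedures.

*Clearing* an array $M$ with $q$ columns takes $O(q)$ operations. For each $i$, compute $M\mathbf 1_i$ and write $-(M\mathbf 1_i)\mathbf 1_i^\top$.

A *transfer* adds $\alpha\sum_{a=1}^qR_aMR'_a$ to an $h\times h$ array $M'\ne M$, where $R_a,R'_a$ are routings and $\alpha$ is a scalar. It takes $O(hq)$ operations. For each $i\le h$, accumulate $z=\alpha\sum_aR_aMR'_a\mathbf 1_i$ in a register and write $z\mathbf 1_i^\top$ into $M'$.

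The rebuild first empties $\bar P$ by writing $-\mathbf 1_i(P\mathbf 1_i)^\top$ for each $i\le b$, and empties $\bar Q$ in the same way. It then clears $P$, $Q$ and $C$. This takes $O(b)$ operations.

It remains to write $C(W)$ into the helper. Let $X=\iota W\iota^\top$. By (8), for $d\le j\le p$,
$$E_{j-d}^*E_jX=\frac{d!}{j!\,(j-d)!}\,(E_1^*)^{j-d}E_1^{\,j-d}E_dX.$$
For each such $j$, the circuit does the following, clearing each scratch array before it is written.

1. Transfer $E_dX$ from the main array into a scratch array. By (7), this transfer has $\binom{2p}d\le k$ terms.
2. Apply $E_1$ a total of $j-d$ times, then $E_1^*$ a total of $j-d$ times, alternating between the two scratch arrays. Each application is a transfer with $2p$ terms. Each intermediate matrix lies in some $\mathcal M_i$ with $i\ge d$, so it fits in the top left corner of an $h\times h$ array.
3. Transfer into $C$ the multiple of the result prescribed by (9).

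Afterwards (14) holds with $W_0=W$ and empty buffers.

The rebuild costs $O\big(b+p(hk+hp^2)\big)=O(bk\log n)$ operations. This is the start-up cost. Spread over $b$ updates, it gives $O(k\log n)$ operations per update. The circuit uses $O(k+p^2)=O(k)$ distinct routings, and its sequence of operations depends only on the types of the requests. ∎

## C Proof of Theorem 4 - Lower Bounds

We use standard facts about the topological dimension of subsets of Euclidean space (Hurewicz and Wallman, 1941). Dimension is monotone under inclusion, is determined locally, and equals $q$ for a $q$-dimensional manifold. We also use the following case of their Theorem VI 7.

**Fibre theorem.** *If $\mathcal X$ is a nonempty compact metric space and $F:\mathcal X\to\mathbb R^q$ is continuous, then some nonempty fibre of $F$ has dimension at least $\dim\mathcal X-q$.*

Applying this to $\Sigma$ gives a nonempty compact set $\mathcal X_0\subseteq\mathcal W$ on which $\Sigma$ is constant, with $\dim\mathcal X_0\ge n^2-\mu$. The scheme uses the same functions $\phi_a,\psi$ for all matrices in $\mathcal X_0$.

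### C.1 Arbitrary Schemes

*Proof of Theorem 4(a).* Let $q=\lfloor n/k\rfloor$. We construct nonempty compact sets $\mathcal X_0\supseteq\dots\supseteq\mathcal X_q$ and subspaces $H_i\subseteq\mathbb R^n$ of dimension $ik$, starting from $H_0=\{0\}$. All matrices in $\mathcal X_i$ will have the same first $i$ rows and the same restriction to $H_i$, and we will have
$$\dim\mathcal X_i\ge\dim\mathcal X_{i-1}-k(n-i+1).$$

At stage $i$, start from $\mathcal X_{i-1}$ and $H_{i-1}$, and run the scheme on $g=\mathbf 1_i$. Suppose that the responses before pass $a$ are common to all remaining matrices. Then $v_a$ is common to them too.

If $v_a$ lies outside the current subspace, put $v'=v_a$. Otherwise let $v'$ be any vector outside it, which exists because the subspace has dimension less than $ik\le n$. Add $v'$ to the subspace. The first $i-1$ coordinates of $Wv'$ are already constant. By the fibre theorem, we can make $Wv'$ constant while losing at most $n-i+1$ dimensions. The response $r_a$ is then common to all remaining matrices.

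After $k$ passes the output is common as well. It equals $W^\top\mathbf 1_i$, the $i$-th row of $W$. This completes stage $i$.

The set $\mathcal X_q$ lies in an affine space of dimension $(n-q)(n-qk)$. Hence
$$n^2-\mu-k\sum_{i=1}^q(n-i+1)\le(n-q)(n-qk).$$
Writing $q=n/k-\zeta$ with $0\le\zeta<1$, we obtain
$$\mu\ge qn-\frac{kq(q+1)}2=\frac{n^2}{2k}-\frac n2+\frac{k\zeta(1-\zeta)}2\ge\frac{n^2}{2k}-\frac n2. \qquad∎$$

### C.2 Schemes With Small Gain

**Lemma 8.** *Let $n\ge2$, and let $A_a,B_a$ be finitely many $n\times n$ matrices with $\sum_a\|A_a\|\|B_a\|\le G$. Then the space*
$$\mathcal K=\Big\{Y\in\mathbb R^{n\times n}:\ Y^\top=\sum_aB_aYA_a\Big\}$$
*has dimension at most $\big(\frac12+\frac{2G}{\ln n}\big)n^2$.*

*Proof.* The map $M(Y)=\sum_aA_a^\top Y^\top B_a^\top$ fixes $\mathcal K$ pointwise, and it has norm at most $G$ for the Frobenius inner product. If $G<1$, then $\mathcal K=\{0\}$, so assume $G\ge1$.

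Put $H=(M+M^*)/2$. Since $\langle Y,HY\rangle=\|Y\|_F^2$ on $\mathcal K$, the Courant–Fischer theorem shows that at least $\dim\mathcal K$ eigenvalues of $H$ are at least $1$. We now show that the spectrum of $H$ is nearly symmetric about zero.

Call a map $Y\mapsto PY^\top Q$ *odd*, with weight $\|P\|\|Q\|$. Its adjoint is $Y\mapsto QY^\top P$. Its trace is $\sum_{i,j}P_{ij}Q_{ij}$, which has absolute value at most $n\|P\|\|Q\|$. A composition of an odd number of odd maps is odd, with weight at most the product of their weights.

The operator $H$ is a sum of odd maps of total weight at most $G$. Hence $|\operatorname{tr}H^j|\le nG^j$ for odd $j$, and summing the power series gives
$$|\operatorname{tr}\sin(tH)|\le n\sinh(tG)\qquad(t\ge0).$$

Let $\tau=\frac{\ln n}{2G}$ and consider the integrated Fejér kernel
$$f(\lambda)=\frac2\pi\int_0^\tau\Big(1-\frac t\tau\Big)\frac{\sin t\lambda}t\,dt,\qquad f'(\lambda)=\frac2\pi\,\frac{1-\cos\tau\lambda}{\tau\lambda^2}.$$
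The function $f$ increases from $-1$ to $1$, and
$$1-f(1)=\int_1^\infty f'\le\frac4{\pi\tau}=\frac{8G}{\pi\ln n}.$$
Since $\sinh(tG)/t$ is increasing in $t$,
$$\operatorname{tr}f(H)\le\frac{2n}\pi\int_0^\tau\frac{\sinh (tG)}t\,dt\le\frac{2n}\pi\sinh(\tau G)\le\frac{n^{3/2}}\pi.$$

Put $\kappa=\dim\mathcal K/n^2$. The eigenvalue count gives
$$\frac{\operatorname{tr}f(H)}{n^2}\ge\kappa f(1)-(1-\kappa)\ge2\kappa-1-\frac{8G}{\pi\ln n}.$$
Using $\ln n\le\sqrt n$ and $G\ge1$, we conclude that $2\kappa-1\le\frac{9G}{\pi\ln n}\le\frac{4G}{\ln n}$. ∎

*Proof of Theorem 4(b).* Fix a vector $g$, and apply the fibre theorem successively to $r_1,\dots,r_k$. This gives a nonempty compact set $\mathcal X\subseteq\mathcal X_0$ on which all responses are constant, with
$$\dim\mathcal X\ge n^2-\mu-kn.$$
Evaluate the partial derivatives of $\phi_a$ and $\psi$ at $g$ and these common responses. They are matrices that do not depend on $W$.

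For an arbitrary $W\in\mathbb R^{n\times n}$, consider the linear recursion with inputs $\dot g,\xi_1,\dots,\xi_k$:
$$\dot v_a=\frac{\partial\phi_a}{\partial g}\dot g+\sum_{a'<a}\frac{\partial\phi_a}{\partial r_{a'}}\dot r_{a'},\qquad\dot r_a=W\dot v_a+\xi_a,\qquad\dot o=\frac{\partial\psi}{\partial g}\dot g+\sum_a\frac{\partial\psi}{\partial r_a}\dot r_a.$$
Its output has the form $\dot o=\Pi(W)\dot g+\sum_aB_a(W)\xi_a$. When all $\xi_a$ vanish, $\dot v_a$ has the form $A_a(W)\dot g$. The matrices $\Pi$, $A_a$ and $B_a$ are polynomial in $W$.

For $W\in\mathcal X$, this recursion is the chain rule for the scheme. Therefore $\Pi(W)=W^\top$ and $\sum_a\|A_a(W)\|\|B_a(W)\|\le G$ on $\mathcal X$.

Replacing $W$ by $W+Y$ in the undisturbed recursion has the same effect as the disturbances $\xi_a=YA_a(W+Y)\dot g$. Thus
$$\Pi(W+Y)=\Pi(W)+\sum_aB_a(W)\,Y\,A_a(W+Y).$$
The polynomial map $W\mapsto W^\top-\Pi(W)$ therefore vanishes on $\mathcal X$ and has derivative
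$$Y\mapsto Y^\top-\sum_aB_a(W)\,Y\,A_a(W).$$

By Lemma 8, at each point of $\mathcal X$ the kernel of this derivative has dimension at most $D=\big(\frac12+\frac{2G}{\ln n}\big)n^2$. At such a point, choose a maximal set of components of the map whose differentials are independent. By the implicit function theorem, their common zero set is locally a manifold of dimension at most $D$, and it contains $\mathcal X$.

Hence $n^2-\mu-kn\le\dim\mathcal X\le D$, which is the claim. ∎

## D Relation With Matrix Rigidity

This appendix is not used in the proofs above. Let $n=2^q$, index the neurons by $\mathbb F_2^q$, and let $H_{ij}=(-1)^{i\cdot j}$ be the Walsh–Hadamard matrix. The maps
$$\mathcal C_1(W)=\tfrac1n\big(H\odot(WH)\big)H,\qquad\mathcal C_2(W)=\tfrac1nH\big(H\odot(HW)\big)$$
satisfy $\mathcal C_1(W)_{ij}=W_{i,\,i+j}$ and $\mathcal C_2(W)_{ij}=W_{i+j,\,j}$. Hence $\mathcal C_1\mathcal C_2\mathcal C_1(W)=W^\top$.

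Suppose that changing $m$ entries of $H$ gives a matrix $H'$ of rank $r$. Replace $H$ by $H'$ in the three entrywise products. Each factor becomes a sum of $r$ maps $W\mapsto BWA$, and changes by an operator of rank at most $m$. Transposition is then a sum of $r^3$ such maps plus an operator of rank at most $3m$. This gives an $r^3$-pass scheme with redundancy at most $3m$.

Through this reduction, the non-rigidity of $H$ (Alman and Williams, 2017) gives a second route to schemes of small redundancy in the sense of Section 4. That route uses dense transforms in place of routings. It does not directly give a small array that applies the stored correction, which is what Theorems 1 and 3 provide.

In the other direction, any lower bound on the number of passes for unrestricted schemes is a rigidity lower bound for $H$. Such bounds have long been difficult to prove.
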